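# Tight Bounds on the Prediction Window for Convex Provisioning with Switching Costs and Small Gaussian Price Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system that shifts capacity among data centers pays to turn servers on, so it must plan ahead. We determine, up to absolute constants, how far ahead. Decisions are real valued and bounded, operating costs are arbitrary convex functions fixed in advance, and the next $w$ timeslots are predicted exactly. At data center $s$, turning on a server costs $\beta_s$, and the price of running it carries independent Gaussian noise of standard deviation $\sigma_s\le\beta_s$. Let $\ell=\sum_s\beta_s^2/\sigma_s^2$. When the capacities $M_s$ are proportional to $\beta_s/\sigma_s^2$, the minimax expected regret per timeslot over a long run is**

$$\Theta\Big(\frac{\beta\cdot M}{w+1}\Big)\,e^{-\Theta(w/\ell)}.$$

**This holds for every window, every number of data centers and every such noise level. The exponent has the same order for all capacities, and the bounds extend to correlated noise and general norms, provided the corresponding $\ell$ is at least the dimension. Unmodified receding horizon control attains the optimal order of the exponent as $w\to\infty$, although without noise it fails for every $w$ with just two data centers. Averaging fixed horizon control can retain regret of order $1/w$ despite the noise.**

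## I. Introduction

Geographical load balancing lets an Internet-scale service run its servers where energy is cheap or renewable. Moving capacity is costly, so the decision to move depends on forecasts. Forecasts are reliable for only a limited time, and an operator needs to know how long a forecast is enough.

Lin, Liu, Wierman and Andrew [1] studied this problem for arbitrary convex operating costs. They showed that Receding Horizon Control (RHC) may gain nothing from a prediction window $w$ when there are many more than $w$ data centers. They also introduced Averaging Fixed Horizon Control (AFHC), whose excess cost is $O(1/w)$. That order is optimal in the worst case [3]. Yet on the traces in [1], both algorithms were nearly optimal with short windows. Chen et al. [2] later described the comparison between the two as largely open.

Much faster convergence is known under curvature assumptions. For strongly convex costs with quadratic switching costs, the optimal regret is exponentially small in $w$ [5]. Exponential decay of sensitivity under second-order conditions [6], [7] gives similar bounds for predictive control [8]. These hypotheses exclude the model of [1], whose switching and energy costs are piecewise linear. For linear programs, Shin and Zavala [9] obtain a decay rate that depends on the conditioning of the optimal bases and can deteriorate as the problem grows.

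Randomness can also produce decay. Iturriaga, Khanin and Zhang [10] prove exponential convergence for randomly kicked Hamilton–Jacobi equations on a torus. Their movement cost is quadratic and their rate is not explicit. For choosing a window, however, the rate is the whole question: an exponential bound says little if it takes effect only after a time exponential in the number of data centers.

This paper finds the rate. We use the smoothed model of Spielman and Teng [11], which was applied to metrical task systems in [12]. An adversary fixes the costs, and the prices are then slightly perturbed. In Section III we show that a single time scale, $\ell=\sum_s\beta_s^2/\sigma_s^2$, governs the problem. Below it, the worst-case order $1/w$ cannot be improved. Above it, the optimal regret falls as $e^{-\Theta(w/\ell)}$. No strong convexity, smoothness or conditioning of the operating costs is assumed. Nor is a positive cost per active server needed, so free renewable energy is allowed.

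We also show that RHC itself attains this order of exponent. Section IV shows that the noise is responsible: without it RHC fails with two data centers, and with it AFHC remains at order $1/w$.

The main tool is an identity between discounting and noise. An optimal trajectory is also optimal for an exponentially discounted problem with slightly shifted prices. Discounting at rate $\theta$ weakens the influence of the future at first order in $\theta$, while the shift in prices costs only second order in likelihood. This balance is in the spirit of McBryan and Spencer [15], and changing variables from the randomness to the solution recalls Kunz and Souillard [14]. A determinant inequality makes the argument work in every dimension.

## II. Model

### A. The provisioning problem

We use the general framework of [1]. There are $S$ data centers and $T$ timeslots. The vector $x_t\in\mathcal X=\prod_s[0,M_s]$ gives the numbers of active servers, treated as real numbers, and $x_0=0$.

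The operating cost $h_t$ is a proper closed convex function with domain in $\mathcal X$. In geographical load balancing it is the energy and delay cost of the best routing. Infinite values express capacity and service constraints.

Changing the provisioning by $z$ costs $\nu(z)=\sum_s\beta_s z_s^+$.

### B. Price noise

After $h_1,\dots,h_T$ are fixed, independent vectors $\xi_t\sim N(0,\Sigma)$ are drawn, where $\Sigma=\operatorname{diag}(\sigma_s^2)$ and $0<\sigma_s\le\beta_s$. A trajectory costs

$$cost(x)=\sum_{t=1}^T\big(h_t(x_t)+\xi_t\cdot x_t+\nu(x_t-x_{t-1})\big).\tag{1}$$

Any other randomness that is independent of $\xi$, such as random loads or wind, can be included in $h_t$ by conditioning.

### C. Generalizations

The results of Section III hold in the following wider setting.

- $\mathcal X\subset\mathbb R^S$ is compact and convex, contains $0$, and has nonempty interior.
- $\Sigma$ is positive definite.
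- $\nu(z)=\max_{y\in\Pi}y\cdot z$, where $\Pi$ is compact and convex, contains $0$, and is symmetric about some point. This covers every norm, as well as the cost above, for which $\Pi=\prod_s[0,\beta_s]$.

Write $\|z\|=\nu(z)+\nu(-z)$ for the cost of making and undoing a change, and put $|z|_\Sigma=(z^\top\Sigma z)^{1/2}$. Define

$$\ell=\max_{z\ne0}\frac{\|z\|^2}{|z|_\Sigma^2},\qquad R=\max_{a,b\in\mathcal X}|a-b|_\Sigma,\qquad B=R\sqrt\ell .\tag{2}$$

**We assume throughout that the noise is small, in the sense that $\ell\ge S$.**

Let $B_0$ be the largest value of $\|a-b\|$ over $a,b\in\mathcal X$ such that $a-b$ attains the first maximum in (2). Then $0<B_0\le B$.

In the model of Sections II-A and II-B, Cauchy–Schwarz gives $\ell=\sum_s\beta_s^2/\sigma_s^2\ge S$. If $M_s$ is proportional to $\beta_s/\sigma_s^2$, then $B_0=B=\beta\cdot M$. This includes data centers with equal parameters $\beta_s,\sigma_s,M_s$ and arbitrary heterogeneous operating costs.

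### D. Performance metric

An online algorithm with window $w\ge0$ chooses $x_t$ knowing the perturbed costs exactly through slot $\min(t+w,T)$. It may be randomized. The benchmark $OPT$ minimizes (1) knowing all the noise. Define

$$Reg(\mathcal A)=\sup_{h_1,\dots,h_T}\frac1T\,\mathbb E\big[cost(\mathcal A)-cost(OPT)\big],\qquad Reg^*(w)=\inf_{\mathcal A}Reg(\mathcal A).$$

In these terms, the analysis in [1] gives $Reg(AFHC)\le\beta\cdot M/(w+1)$.

## III. Algorithms and results

We first state the optimal trade-off, then the algorithms, and then the estimate behind them. All proofs are in the Appendix.

### A. The value of the prediction window

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $\ell\ge S$, $w\ge0$ and $T\ge5(w+1)$, then*

$$\frac{cB_0}{w+1}\,e^{-5w/\ell}\ \le\ Reg^*(w)\ \le\ \frac{5B}{w+1}\,e^{-w/(24\ell)}.$$

Suppose $B_0=B$, $0<\varepsilon\le1$ and $T$ is large. The solution of $ue^u=z$ is $\Theta(\log(1+z))$, so the shortest window that guarantees regret $\varepsilon B$ satisfies

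$$w+1=\Theta\Big(\ell\,\log\Big(1+\frac1{\varepsilon\ell}\Big)\Big),$$

with absolute constants. As the noise vanishes, this becomes the worst-case requirement $\Theta(1/\varepsilon)$.

The scale $\ell$ is the one suggested by the Imry–Ma heuristic [13]. Over $k$ slots, noise changes the value of a fixed reconfiguration $z$ by about $\sqrt k\,|z|_\Sigma$. This outweighs $\|z\|$ once $k\gg\ell$.

The heuristic is far from a proof, because the reconfigurations available to an optimal trajectory depend on the noise and can change in every slot. Theorem 1 says that convex costs cannot exploit this freedom beyond constant factors. Its lower bound confines the decision to one segment of $\mathcal X$. That is allowed in the general framework, but we do not claim that the instance arises from routing.

### B. Checkpoint Control

The upper bound is attained by fixing the trajectory at regularly spaced checkpoints. Joining checkpoints by cheapest paths is an idea from Lin, Goel and Wierman [4], who place them at minimizers of single operating costs. We use half of the window to choose them.

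**Algorithm 1** (Checkpoint Control: CC$_\mu$). *Let $n=\lceil(w+1)/2\rceil$, and call the multiples of $n$ in $[1,T]$ checkpoints. The regularized problem is (1) with $\frac\mu2|x_\tau|_\Sigma^2$ added at every checkpoint $\tau$.*

*At slot $\tau-n+1$, solve the regularized problem from slot $1$ through the last visible slot, and let $c_\tau$ be the entry of its solution at $\tau$. Follow a cheapest path from the current state to $x_\tau=c_\tau$. After the last checkpoint, follow a cheapest continuation.*

**Theorem 2.** *Let $\ell\ge S$. For $\mu=(B/R^2)e^{-w/(24\ell)}$,*

$$Reg(CC_\mu)\le\frac{5B}{w+1}\,e^{-w/(24\ell)}.$$

*For $\mu=0$, which needs no knowledge of the noise level,*

$$Reg(CC_0)\le\frac{4B}{w+1}\min\big\{1,\ \ell e^{-w/(16\ell)}\big\}.$$

### C. Receding Horizon Control

**Algorithm 2** (RHC). *At slot $t$, minimize the cost of slots $t,\dots,\min(t+w,T)$ starting from $x_{t-1}$, and implement the first decision. Ties may be broken in any measurable way.*

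**Theorem 3.** *If $\ell\ge S$ and $w\ge1$, then*

$$Reg(RHC)\le B\,(100\,w\ell)^{3S}\,e^{-w/(8\ell)}.$$

Thus, as $w\to\infty$, no online algorithm improves on the exponent of RHC by more than a factor of $40$. The prefactor is weaker than in Theorem 2: this bound takes effect only when $w$ is of order $S\ell\log(2\ell)$.

### D. Decay of boundary effects

Both algorithms rely on the fact that the end of a plan has little influence on its beginning. For finite convex functions $I,U$ on $\mathbb R^S$, let

$$\Phi(I,U)=\min_{x_1,\dots,x_L}\ I(x_1)+\sum_{t=1}^L\big(h_t(x_t)+\xi_t\cdot x_t\big)+\sum_{t=2}^L\nu(x_t-x_{t-1})+U(x_L).\tag{3}$$

Write $\epsilon_L=e^{-(L-1)/(8\ell)}$, and $\operatorname{osc}f=\max_{\mathcal X}f-\min_{\mathcal X}f$.

**Theorem 4.** *Let $\ell\ge S$, and let $I_0,I_1,U_0,U_1$ be deterministic finite convex functions with $\operatorname{osc}(I_1-I_0)\le B$ and $\operatorname{osc}(U_1-U_0)\le B$. Let $x$ and $x'$ be the almost surely unique minimizers in $\Phi(I_0,U_0)$ and $\Phi(I_0,U_1)$. Then:*

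*(a) $\mathbb E\,|\Phi(I_0,U_0)+\Phi(I_1,U_1)-\Phi(I_0,U_1)-\Phi(I_1,U_0)|\le B\epsilon_L$.*

*(b) $\mathbb E\|x_1-x_1'\|\le \ell B\epsilon_L$.*

*(c) If $\mu>0$ and $h_1-\frac\mu2|\cdot|_\Sigma^2$ is convex, then $\mathbb E\|x_1-x_1'\|\le\sqrt{\ell B/\mu}\;\epsilon_L$.*

Theorem 3 does not follow directly from Theorem 4. The state of RHC was chosen while looking at almost all of the current window, so it is not independent of that window's noise. Appendix D handles this dependence.

## IV. Case studies

We give three analytic examples with the switching cost and capacities of Section II-A.

### A. RHC without noise

The bad instance in [1] needs more data centers as $w$ grows. One might therefore hope that RHC becomes optimal for fixed $S$ even without noise. It does not.

**Theorem 5.** *Let $S=2$, $M=(1,1)$ and $\beta_1=\beta_2=\beta$, with no noise. For every $w\ge0$ and every $T$, there is an instance with constant unit load and prices in $[2\beta,3.2\beta]$ on which*

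$$cost(RHC)-cost(OPT)\ge\beta(T/5-w-1).$$

*The competitive ratio of RHC is at least $13/12$ for every $w$.*

The instance exploits the parity of the window. Müller and Grüne [17] observed a related failure in periodic economic control.

### B. AFHC with noise

**Theorem 6.** *In the model of Sections II-A and II-B, for every $w\ge0$ and $T\ge3$,*

$$Reg(AFHC)\ge\frac{\beta\cdot M}{50(w+1)}.$$

In each slot, one of the plans that AFHC averages is at the very end of its window, and noise does not repair that plan. So for long windows, any fixed positive noise level in our range reverses the worst-case ranking of RHC and AFHC.

### C. Correlated sites

Take an even number of data centers with common parameters $\beta$, $M$ and $\sigma\le\beta$, and pairwise noise correlation $\rho\in[0,1)$. The maximum in (2) is attained by moving capacity from half of the sites to the other half. Hence

$$\ell=\frac{S\beta^2}{(1-\rho)\sigma^2},\qquad B_0=S\beta M.$$

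Conditioning on the common component of the noise gives the upper bound of Theorem 1 with this $\ell$ and with $B=S\beta M$. Only the site-specific part of the fluctuations shortens the required window. This parallels the finding in [1] that weak spatial correlation makes wind more useful than solar power.

## V. Concluding Remarks

For convex costs and small Gaussian price noise, the necessary prediction window is set by one quantity: the largest squared ratio of switching cost to price fluctuation over all reconfigurations. Checkpoint Control attains the resulting trade-off at every window length, and RHC attains the order of its exponent.

We have not determined the exact constant in the exponent. The proofs also use Gaussian noise, real-valued decisions and exact predictions inside the window, and we make no claim without these assumptions.

## Appendix

### A. Notation

In the proofs of Theorems 1–4 we replace $x$ by $\Sigma^{1/2}x$. Then the noise is standard Gaussian, $|\cdot|_\Sigma$ is the Euclidean norm $|\cdot|$, and $\|z\|\le\sqrt\ell\,|z|$. The set $\Pi$ has diameter $\sqrt\ell$. Write $H_t(x)=h_t(x)+\xi_t\cdot x$.

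Call a finite convex function $I$ an *entry cost* if $I(b)\le I(a)+\nu(b-a)$ for all $a,b$. Call a finite convex $U$ an *exit cost* if $U(a)\le U(b)+\nu(b-a)$ for all $a,b$.

The function $\nu$ is nonnegative and subadditive. Hence the optimal cost of arriving at a state is an entry cost, while the optimal cost of continuing from a state is an exit cost, as is $0$. We use two further consequences.

**(F1)** The difference of two entry costs, or of two exit costs, is $1$-Lipschitz for $\|\cdot\|$. It is therefore $\sqrt\ell$-Lipschitz for $|\cdot|$ and has oscillation at most $B$.

**(F2)** Replacing one entry $x_t$ of a trajectory by $x_t'$ increases the switching cost by at most $\|x_t-x_t'\|$.

Finally, the minimum in (3) is a finite concave function of $\xi$, and every minimizer is a supergradient. So the minimizer is unique for almost every $\xi$.

### B. Proof of Theorem 4

**Lemma 1.** *Let $N_1,\dots,N_L$ be positive semidefinite $k\times k$ matrices with positive definite sum, and put $A_\alpha=\sum_te^{\alpha(t-1)}N_t$. For all vectors $a,b$ and real $\theta$,*

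$$|a^\top A_0^{-1}b|\det A_0\le\big(a^\top A_{-\theta}^{-1}a\,\det A_{-\theta}\big)^{1/2}\big(b^\top A_\theta^{-1}b\,\det A_\theta\big)^{1/2}.$$

*Proof:* Decompose each $N_t$ into rank-one terms, so that $A_\alpha=\sum_je^{\alpha t_j}c_jc_j^\top$. For a set $J$ of $k-1$ indices, let $C_J$ have columns $c_j$, $j\in J$, and let $t_J=\sum_{j\in J}t_j$. Applying Cauchy–Binet to $\det(A_\alpha+ba^\top)-\det A_\alpha$ gives

$$a^\top A_\alpha^{-1}b\,\det A_\alpha=\sum_Je^{\alpha t_J}\det[C_J,a]\,\det[C_J,b].$$

At $\alpha=0$, write each term as the product of $e^{-\theta t_J/2}\det[C_J,a]$ and $e^{\theta t_J/2}\det[C_J,b]$, and apply Cauchy–Schwarz. ∎

Fix $\theta=1/(2\ell)$ and $\kappa=\cosh\theta-1$. Since $\theta\le1/2$, we have $\kappa\le4\theta^2/7$. Let $\gamma$ and $\tilde\gamma$ be the centered Gaussian densities on $\mathbb R^S$ with independent coordinates of variance $1$ and $1+\kappa$.

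**Lemma 2.** *If $|q|^2\le\ell/4$ and $\xi^\pm=\xi+(e^{\pm\theta}-1)q$, then*

$$\gamma(\xi)\le e^{1/(8\ell)}\sqrt{\tilde\gamma(\xi^+)\tilde\gamma(\xi^-)}.$$

*Proof:* We have $\sinh^2\theta=\kappa(2+\kappa)$ and $|\xi+\kappa q|^2\le(1+\kappa)(|\xi|^2+\kappa|q|^2)$. Therefore

$$\tfrac12\big(|\xi^+|^2+|\xi^-|^2\big)=|\xi+\kappa q|^2+\kappa(2+\kappa)|q|^2\le(1+\kappa)\big(|\xi|^2+3\kappa|q|^2\big).$$

So $\gamma(\xi)/\sqrt{\tilde\gamma(\xi^+)\tilde\gamma(\xi^-)}$ is at most $(1+\kappa)^{S/2}e^{3\kappa|q|^2/2}$. Since $S\le\ell$, this is at most $e^{7\kappa\ell/8}\le e^{\theta^2\ell/2}=e^{1/(8\ell)}$. ∎

*Proof of Theorem 4:*

**Step 1: smoothing.** Let $p$ be the center of $\Pi$, and write $\nu(z)=\psi(z)+p\cdot z$. Then $\psi$ is convex and $(\sqrt\ell/2)$-Lipschitz. The linear terms telescope, and we absorb them into $h_1$ and $h_L$.

It suffices to treat the following smooth case. The functions $\psi,I_i,U_i$ are smooth. Each $h_t$ is smooth on a common bounded open convex set $\Omega$, has positive definite Hessian, and tends to infinity at the boundary. Diameters and oscillations are taken over $\Omega$.

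To see this, choose bounded open polytopes $\Omega_k\supset\mathcal X$ converging to $\mathcal X$. Mollify $\psi,I_i,U_i$ at a scale tending to zero. Replace $h_t$ by a mollification of $\inf_y(h_t(y)+k|\cdot-y|)$ that is accurate to $1/k$. Add a logarithmic barrier for $\Omega_k$, scaled and shifted to be nonnegative and at most $1/k$ on $\mathcal X$. For (c), do this to $h_1-\frac\mu2|\cdot|^2$ and then restore the quadratic.

The objectives epi-converge inside a common compact set. Hence the minimum values converge, and the minimizers converge whenever the limiting minimizer is unique. The diameters and oscillations also converge, so Fatou's lemma transfers the bounds.

**Step 2: discounting shifts the noise.** For $u,v\in[0,1]$, let $I_u=(1-u)I_0+uI_1$ and $U_v=(1-v)U_0+vU_1$. Put

$$f_1(x)=I_u(x_1)+h_1(x_1),\qquad f_t(x)=h_t(x_t)+\psi(x_t-x_{t-1})\quad(t\ge2),$$

and add $U_v(x_L)$ to $f_L$. For $\alpha\in\{0,\theta,-\theta\}$, the *$\alpha$-problem* is

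$$\min_{x\in\Omega^L}\ \sum_te^{\alpha(t-1)}\big(f_t(x)+\xi_t\cdot x_t\big).$$

Its Hessian is $A_\alpha(x)=\sum_te^{\alpha(t-1)}\nabla^2f_t(x)$.

Each $x\in\Omega^L$ solves the $\alpha$-problem for exactly one noise vector $\xi^\alpha(x)$, and $x\mapsto\xi^\alpha(x)$ is a diffeomorphism onto $\mathbb R^{SL}$. Let $q_t=\nabla\psi(x_{t+1}-x_t)$ for $t<L$, and $q_L=0$. The first-order conditions give

$$\xi_t^\alpha(x)=-\nabla_{x_t}f_t(x)+e^\alpha q_t=\xi_t^0(x)+(e^\alpha-1)q_t.\tag{4}$$

The absolute Jacobian of $\xi^\alpha$ is $J_\alpha=\det A_\alpha\prod_te^{-\alpha(t-1)S}$. In particular,

$$J_\theta J_{-\theta}=\det A_\theta\,\det A_{-\theta}.\tag{5}$$

Under the true noise, the solution of the $0$-problem has density $p_0=J_0\prod_t\gamma(\xi_t^0)$.

Run the $\pm\theta$-problems with independent noise of density $\tilde\gamma$ in slots $t<L$ and $\gamma$ in slot $L$. Their solutions have densities

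$$p_\pm=J_{\pm\theta}\,\gamma(\xi_L^{\pm\theta})\prod_{t<L}\tilde\gamma(\xi_t^{\pm\theta}).$$

Write $\mathbb E_\pm$ for the corresponding expectations. By (4), (5) and Lemmas 1 and 2, at every $x$ and for all vectors $a,b$,

$$|a^\top A_0^{-1}b|\,p_0\le e^{(L-1)/(8\ell)}\big(a^\top A_{-\theta}^{-1}a\;p_-\big)^{1/2}\big(b^\top A_\theta^{-1}b\;p_+\big)^{1/2}.\tag{6}$$

**Step 3: the terminal cost.** Take $b(x)=\nabla_x[(U_1-U_0)(x_L)]$. At fixed noise, the solution of the $\alpha$-problem satisfies $\partial_vx=-e^{\alpha(L-1)}A_\alpha^{-1}b$. In the $\theta$-problem this gives

$$\partial_v\,(U_1-U_0)(x_L)=-e^{\theta(L-1)}\,b^\top A_\theta^{-1}b.$$

Integrating in $v$ and taking expectations,

$$\int_0^1\mathbb E_+\big[b^\top A_\theta^{-1}b\big]\,dv\le e^{-\theta(L-1)}B.$$

Now integrate (6) over $x,u,v$ and apply Cauchy–Schwarz. Since $1/(8\ell)-\theta/2=-1/(8\ell)$, every measurable vector field $a=a(x,u,v)$ satisfies

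$$\iint\mathbb E\,|a^\top\partial_vx|\,du\,dv\le\epsilon_L\sqrt B\,\Big(\iint\mathbb E_-\big[a^\top A_{-\theta}^{-1}a\big]\,du\,dv\Big)^{1/2}.\tag{7}$$

On the left, $x$ is the solution of the $0$-problem.

**Step 4: the choice of $a$.** For (a), take $a(x)=\nabla_x[(I_1-I_0)(x_1)]$. The envelope theorem gives $\partial_v\partial_u\Phi(I_u,U_v)=a^\top\partial_vx$, so the left side of (7) bounds the expectation in (a). In the $-\theta$-problem,

$$\partial_u(I_1-I_0)(x_1)=-a^\top A_{-\theta}^{-1}a.$$

Hence the integral on the right of (7) is at most $B$, which proves (a).

For (b) and (c), set $I_1=I_0$. Let $a$ be supported on slot $1$ and equal there to the unit vector along the first block of $A_0^{-1}b$. If that block vanishes, let $a=0$. Then $|a^\top\partial_vx|=|\partial_vx_1|$, so the left side of (7) bounds $\mathbb E|x_1-x_1'|$.

In case (c), $A_{-\theta}\succeq\mu aa^\top$, so $a^\top A_{-\theta}^{-1}a\le1/\mu$. Together with $\|z\|\le\sqrt\ell|z|$, this proves (c).

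In general, $a^\top A_{-\theta}^{-1}a$ is at most the trace of the first diagonal block of $A_{-\theta}^{-1}$. In the $-\theta$-problem this trace is $\sum_s|\partial x_{1,s}/\partial\xi_{1,s}|$. Each $x_{1,s}$ is monotone in $\xi_{1,s}$ with range at most $R$, and the density of $\xi_{1,s}$ is at most $1$. So the expected trace is at most $SR$, and

$$\mathbb E\|x_1-x_1'\|\le\sqrt{\ell SRB}\;\epsilon_L\le\ell B\epsilon_L .\qquad∎$$

### C. Proof of Theorem 2

Let $y$ be the offline optimum of the regularized problem. At a checkpoint $\tau$, write $H_\tau^\mu=H_\tau+\frac\mu2|\cdot|^2$.

Replace $c_\tau$ by $y_\tau$ in the plan that defines $c_\tau$. That plan is optimal, so (F2) gives

$$H_\tau^\mu(c_\tau)\le H_\tau^\mu(y_\tau)+\|c_\tau-y_\tau\|.$$

By (F2) again, replacing every $y_\tau$ by $c_\tau$ in $y$ raises its regularized cost by at most $2\sum_\tau\|c_\tau-y_\tau\|$.

The algorithm follows a cheapest trajectory through all the $c_\tau$. The regularizer lies in $[0,\mu R^2/2]$, and there are at most $T/n$ checkpoints. Hence

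$$cost(CC_\mu)-cost(OPT)\le\frac Tn\cdot\frac{\mu R^2}2+2\sum_\tau\|c_\tau-y_\tau\|.\tag{8}$$

The plan defining $c_\tau$ ends at slot $\min(\tau+L-1,T)$, where $L-1=w+1-n\ge w/2$. If it ends at $T$, then $c_\tau=y_\tau$ almost surely.

Otherwise, condition on the noise outside slots $\tau,\dots,\tau+L-1$. Then $c_\tau$ and $y_\tau$ are the first entries of two problems of the form (3). They share an entry cost, and their exit costs are $0$ and the regularized cost of continuing. By (F1), Theorem 4 applies, with $\epsilon_L\le e^{-w/(16\ell)}$.

Let $\delta=e^{-w/(24\ell)}$ and $\mu=\delta B/R^2=\delta\ell/B$. Theorem 4(c) gives

$$\mathbb E\|c_\tau-y_\tau\|\le B\delta^{-1/2}\epsilon_L\le B\delta.$$

So the expectation of (8) is at most $\frac52TB\delta/n\le5TB\delta/(w+1)$.

For $\mu=0$, use Theorem 4(b) and the trivial bound $\|c_\tau-y_\tau\|\le B$. ∎

### D. Proof of Theorem 3

As in [8], we show that small errors keep the controller near the optimal trajectory, and that its errors are small there. We measure nearness by excess cost.

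The next lemma turns a bound at fixed prices into a bound over all nearly optimal states. It is an analogue, for functions, of volume bounds for erosions of convex bodies [16].

**Lemma 3.** *Let $F$ be proper closed convex with domain in $\mathcal X$, let $D$ be $\sqrt\ell$-Lipschitz, and let $0<\eta<1$. Define*

$$G_q(x)=F(x)+q\cdot x-\min_y\big(F(y)+q\cdot y\big),\qquad Y_\eta(q)=\max_x\big(D(x)-\eta G_q(x)\big),$$

*and define $Y_1$ likewise. Let $Q$ be a unit cube, and let $Q'$ be the cube obtained by enlarging $Q$ by $\sqrt\ell/\eta$ on each side. Then*

$$\int_QY_\eta^+\le\eta^{-S}\int_{Q'}Y_1^+.$$

*Proof:* Let $q\in Q$, and let $x$ attain $Y_\eta(q)$. Then $x$ minimizes $G_q(y)+(\sqrt\ell/\eta)|y-x|$ over $y$. By the subdifferential sum rule, $G_p(x)=0$ for some $p$ with $|p-q|\le\sqrt\ell/\eta$. In particular, $p\in Q'$.

Choose a sequence $(x_j,F(x_j))$ that is dense in

$$\{(x,F(x)):G_p(x)=0\text{ for some }p\in Q'\},$$

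and let $p_j\in Q'$ satisfy $G_{p_j}(x_j)=0$. On $Q$ we then have $Y_\eta(q)=\sup_j(D(x_j)-\eta G_q(x_j))$. By monotone convergence, it suffices to prove the bound for the maximum over finitely many $j$.

Let $j(q)$ be the least maximizing index, and set

$$\Theta(q)=\eta q+(1-\eta)p_{j(q)}\in Q'.$$

Write $j=j(q)$. The map $q\mapsto G_q(x_j)$ is convex, so $G_{\Theta(q)}(x_j)\le\eta G_q(x_j)$. Thus

$$Y_1(\Theta(q))\ge D(x_j)-\eta G_q(x_j).$$

Moreover, for every index $i$,

$$D(x_i)-F(x_i)-\Theta(q)\cdot x_i=\big[D(x_i)-\eta(F(x_i)+q\cdot x_i)\big]-(1-\eta)\big[F(x_i)+p_j\cdot x_i\big].$$

The index $j$ is the least maximizer of the first bracket, and it minimizes the second. It is therefore the least maximizer of the left side. So $\Theta(q)$ determines $j$, and hence $q$.

Thus $\Theta$ is injective, and it scales volume by $\eta^S$ on each set where $j(q)$ is constant. Changing variables proves the lemma. ∎

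*Proof of Theorem 3:* Let $x_t$ be the trajectory of RHC. Define:

- $W_t(x)$, the least cost of slots $1,\dots,t$ with final state $x$;
- $V_t(x)$, the least cost of slots $t+1,\dots,T$ starting from $x$;
- $\hat V_t(x)$, the same as $V_t(x)$ but stopping at slot $\min(t+w,T)$.

Put

$$G_t=W_t+V_t-cost(OPT),\qquad E_t(x)=\nu(x-x_{t-1})+H_t(x)+V_t(x)-V_{t-1}(x_{t-1}).$$

Both functions have minimum $0$. Let $r_t=E_t(x_t)$, $g_t=G_t(x_t)$ and $g_0=0$, and choose $z_t$ with $E_t(z_t)=0$. Then

$$cost(RHC)-cost(OPT)=\sum_tr_t,\qquad G_t\le g_{t-1}+E_t.\tag{9}$$

Let $D_t$ be $V_t-\hat V_t$ minus a constant, chosen below. RHC minimizes $E_t-D_t$, so by (F1),

$$r_t\le D_t(x_t)-D_t(z_t)\le B.\tag{10}$$

In particular, $r_t=0$ if $t+w\ge T$. Set

$$\epsilon=\epsilon_w,\qquad m=(2S+1)(w-1)+1,\qquad\eta=\frac1{48Sw},\qquad\Gamma=\big(6\sqrt\ell/\eta^2\big)^S.$$

**Step 1: errors are small near the optimum.** Let $t+w<T$. We show that there is a random variable $Z_t$ with

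$$|D_t(x)|\le2\eta G_t(x)+Z_t\ \text{ for all }x,\qquad\mathbb EZ_t\le3\Gamma B\epsilon.\tag{11}$$

Let $\bar W(x)=W_t(x)-\xi_t\cdot x$, $F=\bar W+V_t$ and $\hat F=\bar W+\hat V_t$. None of these functions depends on $\xi_t$. Define

$$\varphi(q)=\min_x\big(F(x)+q\cdot x\big)-\min_x\big(\hat F(x)+q\cdot x\big),$$

and take $D_t=V_t-\hat V_t-\varphi(0)$.

On slots $t+1,\dots,t+w$, the two minima equal $\Phi(I_q,V_{t+w})$ and $\Phi(I_q,0)$, where $I_q(y)=\min_x(\bar W(x)+q\cdot x+\nu(y-x))$ is an entry cost. Condition on the noise outside these slots. For each fixed $q$, (F1) and Theorem 4(a) give

$$\mathbb E\,|\varphi(q)-\varphi(0)|\le B\epsilon.$$

Apply Lemma 3 to $(F,D_t)$ and to $(\hat F,-D_t)$. In these two cases $Y_1(q)=\pm(\varphi(q)-\varphi(0))$. Each cube $Q'$ has volume at most $(3\sqrt\ell/\eta)^S$, and summing over the unit cubes of the integer grid gives $\sum_Q\sup_Q\gamma\le2^S$.

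Let $\hat G_t=W_t+\hat V_t-\min(W_t+\hat V_t)$. Integrating over the independent vector $q=\xi_t$ shows that

$$Y=\big(\max(D_t-\eta G_t)\big)^+\quad\text{and}\quad\hat Y=\big(\max(-D_t-\eta\hat G_t)\big)^+$$

each have expectation at most $\Gamma B\epsilon$.

By definition, $D_t\le\eta G_t+Y$. Also

$$\hat G_t=G_t-D_t+\max(D_t-G_t)\le G_t-D_t+Y.$$

Substituting this in $-D_t\le\eta\hat G_t+\hat Y$ gives $-(1-\eta)D_t\le\eta G_t+\eta Y+\hat Y$. So (11) holds with $Z_t=Y+2\hat Y$.

Combining (9)–(11) yields $r_t\le2\eta(2g_{t-1}+r_t)+2Z_t$, and therefore

$$r_t\le8\eta g_{t-1}+4Z_t.\tag{12}$$

**Step 2: old errors are forgotten.** We show that

$$\mathbb Eg_t\le\sum_{i=\max(1,t-m)}^t\mathbb Er_i+5\cdot9^SB\epsilon.\tag{13}$$

For $t\le m$ this follows from (9).

For $t>m$, let $K(a,b)$ be the least cost of starting at $a$, serving slots $t-m,\dots,t-1$, and then switching to $b$. Put

$$C(a,b)=K(a,b)-K(a,0)-K(0,b)+K(0,0).$$

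For fixed $a,b$, Theorem 4(a) gives $\mathbb E|C(a,b)|\le B\epsilon_m=B\epsilon^{2S+1}$. By (F1), $C$ is $\sqrt\ell$-Lipschitz in each argument. The set $\mathcal X$ has an $\epsilon R$-net of at most $(3/\epsilon)^S$ points. Hence $\Delta=4\max_{\mathcal X^2}|C|$ satisfies

$$\mathbb E\Delta\le4(2+9^S)B\epsilon\le5\cdot9^SB\epsilon.$$

Let $a,b$ be the states of RHC at slots $t-m-1$ and $t$, and let $a^*,b^*$ be those of $OPT$. With $P=H_t+V_t$,

$$\begin{aligned}g_t&\le K(a^*,b)+P(b)-K(a^*,b^*)-P(b^*)\\&\le K(a,b)+P(b)-K(a,b^*)-P(b^*)+\Delta\\&\le K(a,b)+P(b)-V_{t-m-1}(a)+\Delta\ \le\ \sum_{i=t-m}^tr_i+\Delta.\end{aligned}$$

The last step bounds $K(a,b)$ by the cost of the path that RHC follows, and telescopes. This proves (13).

**Step 3: closing the loop.** Let $\bar r=\max_t\mathbb Er_t$, which is finite by (10). Since $m+1\le3Sw$, we have $8\eta(m+1)\le1/2$. Also $40\eta\,9^S\le\Gamma$. So (11)–(13) give $\bar r\le\bar r/2+13\Gamma B\epsilon$. Using $S\le\ell$,

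$$\bar r\le26e^{1/8}\big(13824\,S^2w^2\sqrt\ell\big)^SB\,e^{-w/(8\ell)}\le B(100w\ell)^{3S}e^{-w/(8\ell)}.\qquad∎$$

### E. Hard instances

*Proof of Theorem 1:* The upper bound is Theorem 2. We prove the lower bound.

**The instance.** Choose a segment $\{\bar x+uz:0\le u\le1\}\subset\mathcal X$ with $\|z\|=\sqrt\ell\,|z|=B_0$. Make every $h_t$ infinite off the segment and affine on it. Let $\ell'=\min(\ell,w+1)\ge1$, and give the $h_t$ independent Gaussian slopes in $u$, with mean $0$ and variance $B_0^2(1/\ell'-1/\ell)$. A lower bound on average over these slopes implies the same bound for some fixed choice.

Divide all costs by $B_0$. Between two fixed states, and up to constants, a path $(u_t)$ then costs

$$\sum_t\zeta_tu_t+\tfrac12\sum_t|u_t-u_{t-1}|,\tag{14}$$

where the $\zeta_t\sim N(0,1/\ell')$ are independent.

Let $n=\lceil\ell'\rceil$ and $N=3n+w$. Use blocks of $N$ slots, with one spacer slot before and after each block. Adjacent blocks share a spacer. Since $N+1\le4(w+1)$ and $T\ge5(w+1)$, there is room for at least $T/(10(w+1))$ blocks.

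**The events.** Number the slots of a block $1,\dots,N$, and let $Z_k=\zeta_1+\dots+\zeta_k$. Set $\delta=1/2000$. Let $p_k$ interpolate linearly between $p_0=0$, $p_n=2$ and $p_{2n}=3/2$. Define:

- $\mathcal E_1$: $|Z_k-p_k|\le\delta$ for $0\le k\le2n$;
- $\mathcal E_2$: $|Z_k-Z_{2n}|\le\frac12-4\delta$ for $2n\le k\le2n+w$;
- $\mathcal E_\pm$: $|Z_{2n+w+k}-Z_{2n+w}\mp2k/n|\le\delta$ for $0\le k\le n$.

The three stages involve disjoint sets of increments, so they are independent.

We use two standard facts. A standard Brownian motion stays in $[-a,a]$ until time $\tau$ with probability at least $e^{-\pi^2\tau/(8a^2)}$. By the Cameron–Martin formula and symmetry, centering this tube on a path $f$ with $f(0)=0$ multiplies its probability by at least $\exp(-\frac12\int\dot f^2)$.

Embed $Z$ in Brownian motion, and note that $1\le n/\ell'\le2$. For an absolute constant $c_1>0$,

$$\Pr(\mathcal E_1)\ge c_1,\qquad\Pr(\mathcal E_+)=\Pr(\mathcal E_-)\ge c_1,\qquad\Pr(\mathcal E_2)\ge e^{-5w/\ell'}\ge e^{-5}e^{-5w/\ell}.$$

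**Improving a wrong decision.** Assume $\mathcal E_1\cap\mathcal E_2$, and first consider a path with values in $\{0,1\}$.

Suppose $\mathcal E_+$ holds and $u_{2n}=1$. Let $(i,j]$ be the maximal run of ones within the block that contains $2n$, and change it to zeros. The saving is at least $b-a$, where

- $b=Z_j+\frac12$ if $j<N$, and $b=Z_N-\frac12$ if $j=N$;
- $a=Z_i-\frac12$ if $i>0$, and $a=\frac12$ if $i=0$.

The events give $b\ge\frac32+2\delta$ and $a\le\frac32+\delta$. So the saving is at least $\delta$.

Suppose instead that $\mathcal E_-$ holds and $u_{2n}=0$. Let $(i,j]$ be the maximal run of zeros within the block that contains $2n$, and change $(\max(i,n),j]$ to ones. The saving is at least $a-b$, where

- $a=Z_i+\frac12$ if $i\ge n$, and $a=Z_n-\frac12$ if $i<n$;
- $b=Z_j-\frac12$ if $j<N$, and $b=Z_N+\frac12$ if $j=N$.

Now $a\ge\frac32-\delta$ and $b\le\frac32-2\delta$. Again the saving is at least $\delta$.

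For a fractional path, (14) is the average over $\lambda\in(0,1)$ of the costs of the paths $\mathbf 1\{u_t>\lambda\}$. Improve each of these and average the results. By convexity, the saving is at least $\delta u_{2n}$ on $\mathcal E_+$, and at least $\delta(1-u_{2n})$ on $\mathcal E_-$. The spacer slots are unchanged, so savings in different blocks add.

An online algorithm chooses $u_{2n}$ before seeing slot $2n+w+1$. Hence $u_{2n}$, $\mathcal E_1$ and $\mathcal E_2$ are jointly independent of $\mathcal E_\pm$. The expected saving in each block is therefore at least $\delta c_1^2e^{-5}e^{-5w/\ell}$. Multiplying by $B_0$ and by the number of blocks proves the lower bound. ∎

*Proof of Theorem 5:* Require $x_{t,1}+x_{t,2}\ge1$, and give both data centers the base price $2\beta$. Call certain slots *pulses*:

- every slot, if $w$ is even;
- every odd slot, if $w=1$;
- every slot not divisible by $w$, if $w\ge3$ is odd.

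There are $N\ge T/2$ pulses. If $t\le T-w$ is a pulse, then $(t,t+w]$ contains an even number of pulses.

At the $i$th pulse, add a surcharge $a_i$ to the price at data center $1$ if $i$ is odd, and at data center $2$ if $i$ is even. Choose $1.2\beta>a_1>a_2>\dots>\beta$.

Removing a surplus server saves at least $2\beta$ and adds at most $\beta$ in switching. So every optimal plan has $x_{t,1}+x_{t,2}=1$, and after slot $1$ its switching cost is $\beta|x_{t,1}-x_{t-1,1}|$.

By backward induction, the cost of continuing within a window is affine in $x_{t,1}$, and passing back through a switching opportunity clips its slope to $[-\beta,\beta]$. Let $v_i$ be the marginal cost at pulse $i$, including the rest of the window, of moving load to the surcharged data center. Then $v_i=a_i>\beta$ at the last pulse of the window, and at earlier pulses

$$v_i=a_i-\operatorname{clip}_{[-\beta,\beta]}(v_{i+1}).$$

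If $v_{i+2}>\beta$, then $v_{i+1}=a_{i+1}-\beta\in(0,\beta)$, and so $v_i=\beta+a_i-a_{i+1}>\beta$. By parity, at every pulse $t\le T-w$, RHC moves all the load off the surcharged data center. Hence

$$cost(RHC)\ge2\beta T+\beta+\beta(N-w-1).$$

Staying at the better of the two data centers costs at most $2\beta T+\beta+0.6\beta N$. The difference is at least $\beta(T/5-w-1)$. As $T\to\infty$, the lower limit of the ratio is at least $2.5/2.3>13/12$. ∎

*Proof of Theorem 6:* AFHC averages $w+1$ policies. Each policy divides time into consecutive windows of $w+1$ slots and optimizes one window at a time. The policies use the $w+1$ possible offsets [1].

In odd slots, let the load force $x_t=M$. In even slots, let there be no load and let $h_t(x)=\frac12\beta\cdot x$. The total cost is then a sum of separate affine functions of the variables $x_{t,s}$ with $t$ even. For even $t<T$, the slope is $\xi_{t,s}-\beta_s/2$.

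Consider the event $-\beta_s/2<\xi_{t,s}\le0$. It has probability greater than $0.19$, because $\sigma_s\le\beta_s$. On this event, $OPT$ takes $x_{t,s}=M_s$. The one policy whose window ends at $t$ sees the positive slope $\xi_{t,s}+\beta_s/2$ and takes $x_{t,s}=0$. So AFHC loses at least $\beta_sM_s/(2(w+1))$ in this variable.

There are at least $T/4$ even slots before $T$. Summing over these slots and over $s$ gives

$$Reg(AFHC)\ge\frac{0.19\,\beta\cdot M}{8(w+1)}\ge\frac{\beta\cdot M}{50(w+1)}.\qquad∎$$
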